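# SMOOTH APPROXIMATION OF CONVEX VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study whether functions that are convex with respect to a closed pointed cone $C\subseteq R^m$ can be smoothed without losing convexity. On an open convex set containing no line, every such function is a uniform limit of real analytic convex ones. For the semidefinite and Lorentz cones of dimension at least three, and for every nonpolyhedral semialgebraic cone, this fails on every open convex set of dimension at least two that contains a line. A cone allows approximation on all open convex sets if and only if it is simplicial; for semialgebraic cones it suffices to test the spaces $R^n$. Locally strongly convex vector functions admit convex $C^2$ Lusin approximations for every cone with nonempty interior. Without strong convexity, even differentiable Lusin approximation fails on a ball in $R^3$, for polyhedral cones arbitrarily close to $R^5_+$.

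*2020 Mathematics Subject Classification.* 26B25, 41A29, 49J52, 52A20.

*Key words and phrases.* Convex vector function, matrix convex function, smooth approximation, Lusin property, simplicial cone.

## 1. INTRODUCTION

Luc, Tan and Tinh [1] showed that a function which is convex with respect to a closed pointed cone has the basic local properties of a scalar convex function. It is locally Lipschitz, it has subgradients, and it is differentiable exactly where its subgradient is unique. They also found that the sum rule for subdifferentials fails for the cone over a square. Dolgopolik [2] studied the same questions for matrix convex functions. It remains to understand whether the singularities of such functions can be removed by a small change that preserves convexity.

For scalar functions there are two fundamental answers. Azagra [3] proved that every convex function on an open convex subset of $R^n$ is a uniform limit of real analytic convex functions; earlier work of Greene and Wu [4] treated smooth approximation under strong convexity. Azagra and Hajłasz [5] proved that a convex function on $R^n$ agrees with a convex $C^{1,1}$ function on all but an arbitrarily small part of any set of finite measure. Azagra, Drake and Hajłasz [6] obtained $C^2$ approximations of this kind for locally strongly convex functions. The scalar theory relies on maxima and convex envelopes, which are unavailable when the order is not a lattice order.

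We show that both answers change for vector functions. Uniform approximation holds for every cone when the domain contains no line. In contrast, the matrix convex function

$$
\Phi(x,y)=\begin{pmatrix}x^2+|x|&|x|y\\ |x|y&(1+|x|+y^2)^2\end{pmatrix}\tag{1}
$$

is at infinite uniform distance on $R^2$ from every differentiable matrix convex function. Every nonsimplicial cone has a function with this property on a half-space of $R^3$. Every nonsimplicial semialgebraic cone has one on some $R^n$.

For the cone over a square this gives a statement about scalar functions. There are convex functions on $R^7$ with $f_1+f_3=f_2+f_4$ such that no differentiable convex functions at bounded distance from them satisfy the same identity. Thus Azagra's approximation cannot be made to respect addition.

The obstruction to Lusin approximation is local. We construct a sublinear vector function on $R^3$, of class $C^1$ outside the origin, whose singularity is inherited by every convex vector function that agrees with it on most of the unit ball.

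Section 2 fixes the terminology. Section 3 contains the positive results, including the extension of the theorem of [6] to vector functions. Section 4 gives the obstructions to uniform approximation and the resulting characterizations of cones and domains. Section 5 treats the Lusin property and lists the cases left open.

## 2. PRELIMINARIES

Throughout, $C\subseteq R^m$ is a closed pointed convex cone, $C'$ is its positive polar cone, and $b\succeq a$ means $b-a\in C$. The set $D\subseteq R^n$ is nonempty, open and convex. A function $f:D\to R^m$ is *convex* if all its *convexity differences*

$$
\lambda f(z)+(1-\lambda)f(z')-f(\lambda z+(1-\lambda)z'),\qquad z,z'\in D,\quad 0\le\lambda\le1,
$$

belong to $C$. Equivalently, $\xi f$ is convex for every $\xi\in C'$. Such a function is locally Lipschitz [1, Theorem 3.1]. Since $C'$ spans the dual space, Alexandrov's theorem [7, Section 6.4] shows that $f$ has a second order Taylor expansion at almost every point.

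After subtracting an affine function, a convex function takes its values in the span of $C$. A linear projection onto this span preserves convexity. We therefore assume in the proofs that $\operatorname{int}C\ne\emptyset$, and we fix $c_0\in\operatorname{int}C$ such that $b+|b|c_0\in C$ for all $b\in R^m$.

We say that $(C,D)$ has the *approximation property* if every convex function on $D$ is a uniform limit on $D$ of real analytic convex functions. A convex function $f$ is *nonsmoothable* if there is no differentiable convex $g$ with $\sup_D|g-f|<\infty$.

**Lemma 2.1.** *Let $\xi$ be a linear functional. Suppose that, on a line, $\xi g$ is convex, $\xi f$ is affine and $g-f$ is bounded. Then $\xi(g-f)$ is constant on this line.*

*Proof.* A bounded convex function on $R$ is constant. $\square$

The cone $C$ is *simplicial* if it is generated by linearly independent vectors. Let $F_c$ denote the smallest face of $C$ containing $c$. We call $C$ *curved* if there are vectors $a,e,c$ such that

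$$
s^2a+2st\,e+t^2c\in C\quad\text{for all }s,t\in R,\qquad e\notin\operatorname{span}F_c.\tag{2}
$$

**Lemma 2.2.** *Every nonpolyhedral semialgebraic cone is curved. In particular, the semidefinite and Lorentz cones of dimension at least three are curved.*

*Proof.* By semialgebraic stratification [8, Chapter 9], a dense subset of the boundary of $C$ is a finite union of connected $C^2$ hypersurfaces, each open in the boundary. If all their second fundamental forms vanished, the boundary would lie in finitely many supporting hyperplanes, and $C$ would be polyhedral.

Hence the second fundamental form is nonzero on some tangent vector $e$ at some point $c$ of these hypersurfaces. No segment centered at $c$ in the direction $e$ lies in $C$, so $e\notin\operatorname{span}F_c$. Since $C$ contains a ball tangent to the boundary at $c$, we have $c+2se+s^2Mc_0\in C$ for some $M$ and all small $|s|$. After increasing $M$, this holds for all $s$. Take $a=Mc_0$. $\square$

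Let $\mathcal Q$ be the closed pointed cone of homogeneous quadratic maps $Q:R^2\to R^m$ with values in $C$. Let $\mathcal Q_0\subseteq\mathcal Q$ consist of the finite sums of maps $y\mapsto\ell(y)^2c$, with $\ell$ linear and $c\in C$. These are the maximal and minimal tensor products of $C$ with the cone of positive semidefinite $2\times2$ matrices. The cone $\mathcal Q_0$ is closed. The polar cone of $\mathcal Q$ consists of the finite sums of functionals $Q\mapsto\xi Q(w)$, with $\xi\in C'$ and $w\in R^2$.

Aubrun, Lami, Palazuelos and Plávala [9] proved that the minimal and maximal tensor products of two finite-dimensional closed pointed cones with nonempty interior coincide only if one of the cones is simplicial. We use the following case.

**Lemma 2.3** ([9]). *If $C$ is not simplicial, then $\mathcal Q_0\ne\mathcal Q$.*

## 3. SMOOTH APPROXIMATION

We call $f$ *locally strongly convex* if, for every compact convex $K\subset D$, there is $\kappa>0$ such that $f(z)-\kappa|z|^2c_0$ is convex on $K$.

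**Theorem 3.1.** *Assume that $\operatorname{int}C\ne\emptyset$. Let $f:D\to R^m$ be locally strongly convex, let $\varepsilon:D\to(0,\infty)$ be continuous, and let $\varepsilon_0>0$.*

*i) There is a real analytic convex function $g$ with $|g-f|<\varepsilon$ on $D$.*

*ii) There is a convex function $g$ of class $C^2$ such that $|g-f|<\varepsilon$ on $D$ and $\{g\ne f\}$ has measure less than $\varepsilon_0$.*

The proof uses the classical mollifier with variable radius. Fix a smooth radial probability density $\rho$ supported in the unit ball. Let $\delta$ be a positive smooth function on an open subset of $D$, with $\bar B(z,\delta(z))\subset D$ at each point. Put

$$
Sf(z)=\int f(z+\delta(z)\zeta)\rho(\zeta)\,d\zeta .
$$

This function is smooth.

**Lemma 3.2.** *Suppose that $f-\kappa|\cdot|^2c_0$ is convex and Lipschitz on an open convex set $W\supset\bar B(z,\delta(z))$, where $\kappa\geq 0$. Then, for every unit vector $v$,*

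$$
D^2Sf(z)(v,v)\succeq\big(2\kappa-\|D^2\delta(z)\|\operatorname{osc}_W Df\big)c_0 .
$$

*Proof.* Suppose first that $f$ is smooth, and put $v_\zeta=v+(D\delta(z)v)\zeta$. The left side equals

$$
\int D^2f(z+\delta\zeta)(v_\zeta,v_\zeta)\rho\,d\zeta
+D^2\delta(z)(v,v)\int Df(z+\delta\zeta)\zeta\,\rho\,d\zeta .
$$

Since $\int\zeta\rho\,d\zeta=0$, the first integral dominates $2\kappa c_0$, and the second has norm at most $\operatorname{osc}_WDf$. For general $f$, apply this to ordinary convolutions of $f$ on a slightly smaller set and pass to the limit. $\square$

*Proof of Theorem 3.1.* For i), put $E=\emptyset$. For ii), let $T_p$ be the second order Taylor polynomial of $f$ at $p$, where it exists. By Egorov's theorem there is a nonempty relatively closed set $E\subset D$, whose complement in $D$ has measure less than $\varepsilon_0$, such that

$$
f(z)-T_p(z)=o(|z-p|^2)\quad\text{uniformly for }p\text{ in compact subsets of }E.\tag{3}
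$$

Take a Whitney covering of $\Omega=D\setminus E$ by balls $B_k=B(z_k,r_k)$, where

$$
r_k=\tfrac1{10}\min\{1,\operatorname{dist}(z_k,R^n\setminus\Omega)\}.
$$

The balls $3B_k$ form a locally finite family in $\Omega$ with bounded overlap, and intersecting ones have comparable radii. Choose smooth functions $0\le\varphi_k\le1$, equal to $1$ on $B_k$ and supported in $2B_k$, with $\|D^j\varphi_k\|=O(r_k^{-j})$ for $j\le2$. We shall take

$$
\delta=\sum_k\theta_kr_k\varphi_k .
$$

Let $\kappa_k$ be the largest $\kappa\le1$ for which $f-\kappa|\cdot|^2c_0$ is convex on $3B_k$. On this ball, let $o_k$ be the oscillation of $Df$, let $L_k$ be the Lipschitz constant of $f$, and let $\varepsilon_k$ be the infimum of $\varepsilon$. We require

$$
0<\theta_k\le\theta_k^0:=M^{-1}\min\{1,\ \kappa_kr_k/o_k,\ \varepsilon_k/L_k\},
$$

where $M$ is a large constant depending only on $n$. Then $\delta<r_k$ on $2B_k$.

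Given $z\in\Omega$, consider the indices $k$ with $z\in2B_k$. Apply Lemma 3.2 with $W$ the intersection of the corresponding balls $3B_k$ and $\kappa$ the largest corresponding $\kappa_k$. Bounded overlap gives

$$
D^2Sf(z)(v,v)\succeq\kappa|v|^2c_0,\qquad |Sf(z)-f(z)|<\varepsilon(z)/2.\tag{4}
$$

i) Take $\theta_k=\theta_k^0$. By Whitney's theorem [10], a smooth function and its derivatives up to order two can be approximated by those of a real analytic function within any positive continuous error. The assertion follows from (4).

ii) Choose $p_k\in E$ with $|p_k-z_k|\le2\operatorname{dist}(z_k,E)$, and put

$$
\omega_k=r_k+r_k^{-2}\sup_{4B_k}|f-T_{p_k}|,\qquad
\theta_k=\min\{\theta_k^0,\omega_k^{1/3}\}.
$$

Let $g=f$ on $E$ and $g=Sf$ on $\Omega$. We show that $g$ is of class $C^2$.

Fix $p\in E$. If $q\in E$ and $|q-p|=O(|z-p|)$, then by (3) the polynomial $T_q-T_p$ is $o(|z-p|^2)$ on $B(z,|z-p|)$ as $z\to p$. Hence

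$$
D^j(T_q-T_p)(z)=o(|z-p|^{2-j}),\qquad j=0,1,2.\tag{5}
$$

Now let $z_k\to p$. By (3), $\omega_k\to0$. On $4B_k$ the function $f$ differs from an affine function by $O(r_k^2)$, so convexity of its scalarizations gives $o_k=O(r_k)$. Thus $\theta_k^0$ stays bounded below. It follows that

$$
\theta_k\to0,\qquad \omega_k/\theta_k^2\to0 .
$$

On $B_k$ we therefore have $\delta\ge\theta_kr_k$ and $D^j\delta=o(r_k^{1-j})$ for $j\le2$. Differentiating the kernel of $S$ gives

$$
D^jS(f-T_{p_k})=O(\omega_kr_k^2\delta^{-j})=o(r_k^{2-j}).
$$

The function $ST_{p_k}-T_{p_k}$ is a bounded vector times $\delta^2$, so its derivatives are also $o(r_k^{2-j})$. Together with (5), this yields

$$
D^jg(z)-D^jT_p(z)=o(|z-p|^{2-j})\qquad(z\to p,\ z\in\Omega,\ j\le2).
$$

For $z\in E$, the same relation holds with $D^jT_z(z)$ in place of $D^jg(z)$, by (5). Hence $g$ is of class $C^2$, with Taylor polynomial $T_p$ at each $p\in E$.

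Finally, $D^2T_p(v,v)$ belongs to $C$, being a limit of second difference quotients of $f$. Together with (4), this shows that $g$ is convex. $\square$

**Theorem 3.3.** *The pair $(C,D)$ has the approximation property if $D$ contains no line, or if $C$ is simplicial.*

*Proof.* If $D$ contains no line, there are linearly independent linear forms $\ell_1,\dots,\ell_n$ that are bounded below on $D$. The function $\psi=\sum_j e^{-\ell_j}$ is bounded on $D$ and has positive definite Hessian. Apply Theorem 3.1 i) to $f+t\psi c_0$ with small $t>0$.

If $C$ is simplicial, use its generators as a basis and apply Azagra's theorem [3] to each coordinate of $f$. $\square$

## 4. NONSMOOTHABLE FUNCTIONS

When $D$ contains lines, Lemma 2.1 imposes linear equations on every bounded convex perturbation. We construct functions for which these equations preserve a singularity.

**Theorem 4.1.** *There is a nonsmoothable convex function on $D$ in each of the following cases.*

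*i) $C$ is curved, $n\ge2$, and $D$ contains a line.*

*ii) $C$ is not simplicial, $D\ne R^n$, and $D$ contains a plane.*

*iii) $C$ is polyhedral and not simplicial, $D=R^n$, and $n\ge n_0(C)$. For a cone over an $N$-gon, $N\ge4$, one can take $n_0=2N-1$.*

We need three lemmata.

**Lemma 4.2.** *If $C$ is not simplicial, there is $Q\in\mathcal Q\setminus\{0\}$ with the following property. Whenever $g:R^2\to R^m$ is convex, $\lambda>0$ and $g-\lambda Q$ is bounded, the function $g-\lambda Q$ is constant.*

*Proof.* A closed pointed cone is the closed conic hull of its exposed rays [11, Corollary 18.7.1]. By Lemma 2.3, some exposed ray $R_+Q$ of $\mathcal Q$ is not contained in $\mathcal Q_0$. Writing out an exposing functional, we obtain finitely many pairs $(\xi_i,w_i)\in C'\times R^2$ such that

$$
\{P\in\mathcal Q:\ \xi_iP(w_i)=0\text{ for all }i\}=R_+Q.\tag{6}
$$

Since $Q\notin\mathcal Q_0$, two of its coordinates $q_1,q_2$ are linearly independent quadratic forms. We use the same letters for their symmetric bilinear forms.

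Suppose first that $g$ is smooth. The form $\xi_iQ$ is nonnegative and vanishes at $w_i$, so it is constant along lines parallel to $w_i$. By Lemma 2.1, so is $\xi_ig$. Thus (6) gives

$$
D^2g(y)(v,v)=\mu(y)Q(v)
$$

for a smooth scalar function $\mu$. Symmetry of the third derivatives yields

$$
(\partial_u\mu)\,q_j(v,w)=(\partial_v\mu)\,q_j(u,w),\qquad j=1,2 .
$$

If $D\mu(y)\ne0$, both $q_1$ and $q_2$ are multiples of the square of $D\mu(y)$, a contradiction. So $\mu$ is constant. Then $g-\lambda Q$ is a bounded polynomial, hence constant.

For general $g$, apply this to the convolutions of $g$. Convolution with a radial kernel changes $Q$ only by a constant. $\square$

**Lemma 4.3.** *Let $C\subset R^3$ be a cone over an $N$-gon, $N\ge4$. There is a nonsmoothable convex function on $R^{2N-1}$.*

*Proof.* Indices in this proof are taken modulo $N$. Let $\xi_i$ be the facet functionals of $C$. Let $d_i$ generate its extreme rays, numbered so that $\xi_i$ vanishes exactly on $d_{i-1}$ and $d_i$. Any three of the $\xi_i$ are linearly independent. We identify functionals with vectors and choose a nontrivial relation $\sum\lambda_i\xi_i=0$.

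Let $U=\{y\in R^N:\sum y_\alpha=0\}$, and put $w_i=e_i-e_{i-1}$, where $(e_i)$ is the standard basis. The vectors $w_i$ span $U$, and their only relation is $\sum w_i=0$. So there is a linear map $\Lambda:U\to R^3$ with $\Lambda w_i=\lambda_i\xi_i$. On $R\times U\times U$ define

$$
f(x,y,y')=|x|\,(\Lambda y\times\Lambda y')+M\sum_\alpha u_\alpha^2\,d_\alpha,
\qquad u_\alpha=1+|x|+x^2+y_\alpha^2+y_\alpha'^2 .
$$

We first show that $f$ is convex for large $M$. The function $\xi_if$ is unchanged when a multiple of $w_i$ is added to $y$ or to $y'$. It therefore depends only on $x$ and $Z=(y_\alpha,y'_\alpha)_{\alpha\ne i-1,i}$, and

$$
\xi_if=|x|\,b(Z)+M\sum_{\alpha\ne i-1,i}\xi_i(d_\alpha)u_\alpha^2
$$

for a quadratic form $b$. For $x\neq0$, the second derivative of $|x|b(Z)$ in the direction $(\dot x,\dot Z)$ is

$$
O\big(|x||\dot Z|^2+|Z||\dot x||\dot Z|\big).
$$

The second derivative of $\sum_{\alpha\ne i-1,i}u_\alpha^2$ is at least

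$$
4|Z|^2\dot x^2+4(1+|x|)|\dot Z|^2 .
$$

Across $x=0$, the $x$-derivatives of these two functions jump by $2b(Z)$ and by at least $4|Z|^2$, respectively. Hence every $\xi_if$ is convex when $M$ is large.

Now let $g$ be convex with $g-f$ bounded. Fix $x$, and regard $h=(g-f)(x,\cdot,\cdot)$ as a distribution on $U\times U$. Let $\partial_i$ and $\partial_i'$ be the derivatives in the directions $(w_i,0)$ and $(0,w_i)$. By Lemma 2.1,

$$
\partial_i(\xi_ih)=\partial_i'(\xi_ih)=0 .
$$

Put $A_{ij}=\partial_i\partial_j'-\partial_j\partial_i'$. If $i,j,k$ are distinct, then $\partial_kA_{ij}h$ is annihilated by $\xi_i$, $\xi_j$ and $\xi_k$, so it is zero. Since $\sum_kA_{kj}=0$, we also have

$$
\partial_iA_{ij}h=-\sum_{k\ne i,j}\partial_iA_{kj}h=0 .
$$

The same reasoning applies to $\partial_j$ and to all the $\partial'_k$. Thus $A_{ij}h$ is constant. Testing against widely dilated bump functions and using the boundedness of $h$, we obtain $A_{ij}h=0$.

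Choose $i\ne j$ with $\lambda_i\lambda_j\ne0$, and a test function $\varphi$ on $U\times U$ with integral one. Since $A_{ij}(u_\alpha^2)=0$,

$$
\int g(x,y,y')\,A_{ij}\varphi(y,y')\,dy\,dy'=2\lambda_i\lambda_j|x|\,(\xi_i\times\xi_j).
$$

The function $g$ is locally Lipschitz. If it were differentiable, dominated convergence would make the left side differentiable at $x=0$, which the right side is not. $\square$

Call a cone $C_1$ a *retract* of $C$ if there are linear maps $\iota,\pi$ between their spans such that $\iota(C_1)\subseteq C$, $\pi(C)\subseteq C_1$ and $\pi\iota$ is the identity.

**Lemma 4.4.** *Every nonsimplicial polyhedral cone has a retract which is a cone over an $N$-gon, $N\ge4$.*

*Proof.* Every facet $F=C\cap\ker\xi$, $\xi\in C'$, is a retract. Indeed, choose $u$ with $\xi(u)=1$ and $c$ in the relative interior of $F$. For large $M$, the projection $b\mapsto b+\xi(b)(Mc-u)$ maps each of the finitely many generators of $C$ into $F$. Moreover, if $C_1$ is a retract of $C'$, then $C_1'$ is a retract of $C$.

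We use induction on $m$; the case $m=3$ is immediate. A polytope of dimension at least three that is both simple and simplicial is a simplex [12, Section 12]. So, for $m>3$, either $C$ or $C'$ has a nonsimplicial facet. The induction hypothesis applies to that facet. $\square$

*Proof of Theorem 4.1.* An open convex set containing an affine subspace is invariant under translations parallel to it.

i) Choose affine coordinates $(x,y,z')$ so that $D$ is invariant in $y$ and meets $\{x=0\}$. Take $a,e,c$ as in (2), and put

$$
f(x,y,z')=(x^2+|x|)\,a+2|x|y\,e+(1+|x|+y^2)^2c .
$$

This is the image of the matrix function (1) under a linear map that sends positive semidefinite matrices into $C$. For $x\ne0$, the second derivative of $\Phi$ in the direction $(\dot x,\dot y)$ dominates the first matrix below in the semidefinite order. The second matrix is the jump of $\partial_x\Phi$ across $x=0$:

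$$
\begin{pmatrix}2\dot x^2&\pm2\dot x\dot y\\ \pm2\dot x\dot y&4\dot y^2\end{pmatrix},
\qquad
\begin{pmatrix}2&2y\\2y&4(1+y^2)\end{pmatrix}.
$$

Both are positive semidefinite, so $f$ is convex.

Let $g$ be convex with $g-f$ bounded. By repeatedly taking supporting hyperplanes at $c$, we obtain faces

$$
C=G_0\supset\dots\supset G_r=F_c,\qquad G_k=G_{k-1}\cap\ker\xi_k,
$$

where $\xi_k\ge0$ on $G_{k-1}$ and $\xi_k(c)=0$. Fix a line in $D$ parallel to the $y$-axis. Each $\xi_kf$ is affine on it. If the convexity differences of $g$ on this line lie in $G_{k-1}$, then $\xi_kg$ is convex there, and hence affine by Lemma 2.1. So the differences lie in $G_k$. By induction they lie in $F_c$.

Choose a functional $\eta$ vanishing on $F_c$ with $\eta(e)=1$. Then $\eta(g-f)$ is affine and bounded on each such line, hence constant. Therefore

$$
\eta g(x,1,z')-\eta g(x,0,z')=2|x|,
$$

and $g$ is not differentiable.

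ii) Write $D=D_0\times R^2$, with points $(x,y)$. Since $D_0\ne R^{n-2}$, we can choose affine coordinates in which $D_0$ lies in $\{x_1>0\}$ and meets $\{x_1=1\}$. Take $Q$ from Lemma 4.2 and put

$$
f(x,y)=Q(y)/\beta(x),\qquad \beta(x)=\min\{x_1,1\}.
$$

For $\xi\in C'$, the function $\xi Q(y)/t$ is jointly convex for $t>0$ and nonincreasing in $t$. Since $\beta$ is concave, $f$ is convex. If $g$ is convex and $g-f$ is bounded, Lemma 4.2 gives

$$
g(x,y)-g(x,0)=Q(y)/\beta(x).
$$

So $g$ is not differentiable.

iii) Take $C_1,\iota,\pi$ from Lemma 4.4, and the function $f$ from Lemma 4.3 for $C_1$. If a differentiable convex $g$ were at bounded distance from $\iota f$, then $\pi g$ would be a differentiable $C_1$-convex function at bounded distance from $f$. Hence $\iota f$ is nonsmoothable. It remains so when further variables are added. $\square$

Theorems 3.3 and 4.1, together with Lemma 2.2, give the announced characterizations.

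**Corollary 4.5.**

*i) Let $n\ge2$ and let $C$ be curved, for instance nonpolyhedral and semialgebraic. Then $(C,D)$ has the approximation property if and only if $D$ contains no line.*

*ii) For any closed pointed convex cone $C$, the following are equivalent: $C$ is simplicial; the approximation property holds on every open convex set; it holds on an open half-space of $R^3$.*

*iii) A semialgebraic closed pointed convex cone has the approximation property on $R^n$ for every $n$ if and only if it is simplicial.*

*Remark 4.6.* In the proof of Theorem 4.1 ii), $\beta$ may be any positive concave function. Under the assumptions of that case there is therefore, for each $k$, a convex $C^k$ function at infinite distance from all convex $C^{k+1}$ functions.

## 5. THE LUSIN PROPERTY

The preceding obstructions use lines in the domain. We now show that a local obstruction appears if strong convexity is dropped from Theorem 3.1 ii). For $K\ge1$, put

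$$
C_K=\Big\{b\in R^5_+:\ b_i\le K\sum_{j\in J}b_j\ \text{ for all }i\text{ and all }J\subset\{1,\dots,5\}\text{ with }|J|=3\Big\}.
$$

These polyhedral cones increase with $K$, and their union is dense in $R^5_+$. For $R^5_+$ itself, Lusin approximation holds by applying [5] to each coordinate. Let $B$ be the open unit ball of $R^3$.

**Theorem 5.1.** *There are $K_0,\varepsilon_0>0$ and a positively homogeneous function $f:R^3\to R^5$, of class $C^1$ outside the origin, such that the following holds for every $K\ge K_0$. The function $f$ is $C_K$-convex, and every $C_K$-convex $g:B\to R^5$ that agrees with $f$ outside a set of measure less than $\varepsilon_0$ is nondifferentiable at $0$.*

Fix unit vectors $w_1,\dots,w_5\in R^3$, any three of which are linearly independent. By compactness there is $\kappa>0$ such that

$$
\text{every unit vector }\nu\text{ satisfies }|\langle\nu,w_j\rangle|\ge\kappa\text{ for at least three indices }j.\tag{7}
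$$

Choose $\alpha>0$ such that $6\alpha$ is smaller than the angle between any two of the lines $Rw_i$, and put $\eta=\tan\alpha$. Let $\pi_i$ be the orthogonal projection onto $w_i^\perp$, and write $t_i=\langle w_i,z\rangle$. Define

$$
f_i(z)=\begin{cases}
|\pi_iz|,&|\pi_iz|\ge\eta|t_i|,\\[4pt]
\dfrac{|\pi_iz|^2}{2\eta|t_i|}+\dfrac{\eta|t_i|}2,&|\pi_iz|<\eta|t_i|.
\end{cases}
$$

**Lemma 5.2.** *The function $f=(f_1,\dots,f_5)$ is $C_K$-convex for all sufficiently large $K$.*

*Proof.* Outside the origin, each $f_i$ is $C^1$ and piecewise $C^2$. Its Hessian is bounded on the unit sphere and annihilates the radial direction. For orthonormal $z,v$, the value of $D^2f_i(z)(v,v)$ on the two pieces is, respectively,

$$
\frac{\langle w_i,z\times v\rangle^2}{|\pi_iz|^3}
\qquad\text{and}\qquad
\frac1{\eta|t_i|}\Big|v-\frac{\langle w_i,v\rangle}{t_i}z\Big|^2 .
$$

Both are at least $\langle w_i,z\times v\rangle^2$. By (7), the sum of any three of these second derivatives is at least $\kappa^2$. Hence, for large $K$, all the functions $f_i$ and $K\sum_{j\in J}f_j-f_i$ are locally convex outside the origin. By continuity they are convex on $R^3$. $\square$

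An *$i$-meridian* is a half great circle from $w_i$ to $-w_i$. It is determined by its *longitude*, a unit vector $e\perp w_i$. Its two *ends* are the arcs at angular distance between $\alpha$ and $2\alpha$ from the two poles. Its *middle* is the arc at angular distance at least $4\alpha$ from both poles. On the convex cone spanned by its ends, $f_i$ equals the linear function $\langle e,\cdot\rangle$.

**Lemma 5.3.** *If $Z\subset S^2$ is measurable and has sufficiently small area, there is a nonempty set $G\subseteq S^2\setminus Z$ with the following property. For each $u\in G$ there are three indices $i$ such that $u$ lies in the middle of an $i$-meridian whose two ends both meet $G$.*

*Proof.* Call a meridian *regular* if $Z$ meets each of its ends in a measurable set of length less than $\alpha/2$. By Fubini's theorem, the longitudes of irregular meridians have measure $O(|Z|)$. In particular, regular meridians exist.

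Let $G$ consist of the points outside $Z$ that lie in the middle of a regular $j$-meridian for at least three indices $j$. It suffices to prove that every end $A$ of a regular $i$-meridian meets $G$.

Let $\nu$ be a unit normal to the plane of this meridian, and take three indices $j$ as in (7). They differ from $i$, because $\nu\perp w_i$. By the choice of $\alpha$, every point of $A$ lies in the middle of its $j$-meridian.

As $u$ traverses $A$ at unit speed, its $j$-longitude moves injectively with speed

$$
|\langle\nu,w_j\rangle|/|\pi_ju|^2\ge\kappa .
$$

So the points of $A$ on irregular $j$-meridians have total length $O(|Z|)$. For small $|Z|$, these three exceptional sets do not cover $A\setminus Z$, whose length exceeds $\alpha/2$. $\square$

*Proof of Theorem 5.1.* Put $h=g-f$. Call $u\in S^2$ *good* if $h(tu)=0$ on a subset of positive length of $(0,1/4)$ and on a subset of positive length of $(1/2,1)$. The set $Z$ of the other directions has area $O(\varepsilon_0)$. Choose $\varepsilon_0$ so small that Lemma 5.3 applies and $Z$ occupies less than half of the sphere. Let $G$ be the resulting set.

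Since $f$ is linear on rays, $t\mapsto h(tu)$ is $C_K$-convex. For good $u$, it follows that

$$
h(tu)=0\quad(1/4\le t\le1/2),\qquad h(tu)\in C_K\quad(0\le t<1).\tag{8}
$$

Suppose that, for some $r\in(0,1/4]$,

$$
h(tu)=0\quad\text{for all }u\in G\text{ and }r\le t\le1/2.\tag{9}
$$

Fix $u\in G$ and one of the three indices $i$ given by Lemma 5.3. Take $a,b\in G$ in the two ends of the $i$-meridian through $u$, and write $u=\lambda a+\mu b$ with $\lambda,\mu\ge0$. Taking the inner product with the longitude gives

$$
\lambda+\mu\ge\gamma:=\frac{\sin4\alpha}{\sin2\alpha}>1 .
$$

The function $f_i$ is affine on $[ra,rb]$. So $h_i$ is convex on this segment, and it vanishes at the endpoints by (9). Hence

$$
h_i\big(ru/(\lambda+\mu)\big)\le0 .
$$

By (8) and convexity along the ray, $h_i(tu)=0$ for $r/\gamma\le t\le1/2$.

This holds for three indices $i$, and an element of $C_K$ with three zero coordinates is zero. Thus (9) holds with $r/\gamma$ in place of $r$. Starting from $r=1/4$ and iterating, we obtain $h(0)=0$ by continuity.

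Now (8) and convexity give $h(tu)=0$ for every good $u$ and $0\le t\le1/2$. There is a direction $u$ for which both $u$ and $-u$ are good. For this direction,

$$
g_1(tu)=|t|f_1(u)\qquad(|t|\le1/2).
$$

Since $f_1(u)>0$, the function $g$ is not differentiable at $0$. $\square$

*Remark 5.4.* The following cases are not settled here.

- Uniform approximation for nonsimplicial cones that are not curved, on domains of dimension at least two that contain a line but no plane.
- Uniform approximation on $R^n$ for nonsimplicial polyhedral cones when $2\le n<n_0(C)$, and for cones that are neither polyhedral nor curved.
- The local Lusin property, without strong convexity, for the semidefinite and Lorentz cones.
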